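\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Av}{\mathsf E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Welfare Guarantees for Bowley Reinsurance Games\\ in Peer-to-Peer Insurance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boonen, Ng, Ng and Nguyen solved the Bowley game between a reinsurer and a mean-variance peer-to-peer pool under conditions that make the solution interior, and showed that it is inefficient. We bound the inefficiency, and we do so in the game where cessions must lie in $[0,1]$ and safety loadings must be nonnegative. For all parameters, a Bowley contract exists, explicit zero-sum transfers among members make it individually rational, and it achieves at least half of the maximal total welfare gain. The guarantee rises to $3/4$ in each of three cases: the covariances are nonnegative; the reinsurer is at least $13$ times as risk tolerant as the pool; or every member buys cover at a positive loading. The last case contains the setting of the earlier theorem. The constant $3/4$ cannot be increased, even for independent losses. If all members must pay the same loading, the worst-case ratio for $n$ members lies between $1/(3n)$ and $3/(4n)$ for a risk-neutral reinsurer, and it is zero when her risk aversion is arbitrary.
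\end{abstract}

\noindent\textbf{Keywords:} Peer-to-peer risk sharing, Bowley reinsurance, Pareto optimality, Efficiency loss, Nonnegative loadings.

\noindent\textbf{JEL Classification:} C71, C72, D42, G22

\section{Introduction}

A peer-to-peer (P2P) pool that buys reinsurance gains from sharing losses among its members and from passing losses to an outside carrier. When the carrier sets the price, she restricts the second channel in order to raise her profit. \citet{BNNN} model this situation with mean-variance preferences. Their Theorem~4.8 gives the leader--follower (Bowley) contract in closed form under two families of parameter restrictions. Their Proposition~4.11 and Corollary~4.12 show that this contract is not jointly Pareto optimal and yields less total welfare than cooperation.

These results do not say how much welfare is lost. Nor do they apply when the closed form prescribes a negative loading or a cession outside $[0,1]$. The present paper addresses both points. The sign of the loadings is the main difficulty. If one member's loss hedges the rest of the pool, the reinsurer may wish to pay for taking it over. When she cannot, her problem is no longer convex, and almost all of the value of reinsurance can be lost.

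\subsection{Contributions}

We impose the bounds on cessions and loadings inside the game. Write $G(p)$ for the total welfare gain of a Bowley contract with cessions $p$, and $G_*$ for the largest total gain under cooperation.

Our main result, Theorem~\ref{thm:main}, shows that $G(p)\ge\frac12G_*$ for all pool sizes, means, positive definite covariance matrices and risk aversions. It also shows that
\[
\tfrac34\,G_*\le G(p)<G_*
\]
if the covariances are nonnegative, if the reinsurer is risk neutral, or if every member buys cover at a positive loading. The last case includes all contracts covered by Theorem~4.8 of \citet{BNNN}. The lower bound $3/4$ also holds for arbitrary covariances when the reinsurer's risk tolerance is at least $13$ times that of the pool. For every pool size, $3/4$ is the exact worst case over independent losses. We do not determine the exact worst case over all parameters, which lies in $[1/2,3/4]$.

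These bounds depend on the P2P structure. If only the gain from reinsurance is counted, no positive guarantee holds over all parameters (Example~\ref{ex:hedge}). The key observation, Lemma~\ref{lem:hedge}, is that the hedges which obstruct nonnegative pricing are bounded by the gain from pooling itself.

Two further results complete the comparison. First, a Bowley contract exists for all parameters, and explicit zero-sum transfers among members make it individually rational (Theorem~\ref{thm:exist}). Without transfers this can fail. Second, a single common loading destroys the constant guarantee (Theorem~\ref{thm:single}). The worst case is then of exact order $1/n$ for a risk-neutral reinsurer. It is zero for arbitrary risk aversion, already with two independent losses.

\subsection{Related Literature}

The sharing rule is that of \citet{FLT}, with the reinsurance layer of \citet{BNNN}. Bowley reinsurance goes back to \citet{CG}, and \citet{BG} compare it with Pareto optimality for two agents. \citet{HKa,HKb} treat Stackelberg pricing with retentions in $[0,1]$ for competing insurers, under common and class-specific rates. They study existence, computation and mean-field limits, whereas our subject is worst-case welfare. \citet{Meng} characterizes when Pareto efficiency agrees with minimizing total risk if premiums must be nonnegative.

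The number $3/4$ is classical for a monopolist facing linear demand. \citet{AJPT} show that, for linear multiproduct demand and constant marginal costs, the deadweight loss is half the profit; see also \citet{AV}. Our bound is of this familiar kind when the sign constraint is absent or slack. What is new is the guarantee when it binds. In one step we replace a convex cost by its tangent at the equilibrium, a device used for Cournot games by, among others, \citet{TX}. \citet{BCW} show that uniform pricing can lose a factor of $n$ in profit with $n$ separate markets, and Example~\ref{ex:scales} adapts that phenomenon. Our matching lower bound allows arbitrary dependence between the members.

The transfers follow the standard argument that competitive allocations lie in the core \citep{SS}. For risk sharing, see \citet{BL} and \citet{BWL}.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:pareto} and~\ref{sec:bowley} treat the Pareto and Bowley designs, Section~\ref{sec:ex} gives the extremal examples, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

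\section{Model Formulations}\label{sec:model}

\subsection{Basic setting and risk sharing}

The $n\ge2$ members have losses $X_1,\dots,X_n$ with means $\mu_i>0$ and a positive definite covariance matrix $\Sigma=(\sigma_{ij})$. We write $\sigma_i^2=\sigma_{ii}$. Under a contract $(A,p,\eta)$, Member $i$ cedes $p_iX_i$ for the premium $(1+\eta_i)p_i\mu_i$ and bears $A_iX$, where $A_i$ is the $i$-th row of the real matrix $A$. With the retention $x=\one-p$, conservation of losses and actuarial fairness read
\begin{equation}\label{eq:con}
\sum_iA_i=x^\top,\qquad A_i\mu=\mu_ix_i\quad(i=1,\dots,n).
\end{equation}

\subsection{Agents' preferences}

Preferences are mean-variance, with risk aversion $\gamma_i>0$ for Member $i$ and $\gamma_R\ge0$ for the reinsurer. Call $r_i=\mu_i\eta_i$ the price of cover $i$. The gains over the status quo are
\[
\omega_i=\frac{\gamma_i}2\big(\sigma_i^2-A_i\Sigma A_i^\top\big)-r_ip_i,\qquad
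\omega_R=r^\top p-\frac{\gamma_R}2\,p^\top\Sigma p .
\]
A contract is individually rational (IR) if all gains are nonnegative. Put
\begin{gather*}
T=\sum_i\gamma_i^{-1},\qquad \theta_i=\frac1{T\gamma_i},\qquad g=\gamma_RT,\qquad k=(\mu^\top\Sigma^{-1}\mu)^{-1},\\
Q=\Sigma-k\mu\mu^\top,\qquad M=T^{-1}Q+k\diag(\gamma_i\mu_i^2).
\end{gather*}
Thus $g$ is the risk tolerance of the pool divided by that of the reinsurer. For a positive semidefinite $B$, let $\ip{y}{y'}_B=y^\top By'$ and $\|y\|_B^2=\ip yy_B$. Vector inequalities are componentwise, and $e_i$ is the $i$-th unit vector. The matrix $M$ and the rule $A(p)$ below appear in \citet{BNNN}.

\begin{lemma}\label{lem:red}
We have $0\preceq Q\preceq\Sigma\preceq TM$. For $p\in\R^n$, the minimum of $\sum_i\gamma_iA_i\Sigma A_i^\top$ under \eqref{eq:con} is $\|x\|_M^2$. It is attained only by the matrix $A(p)$ with rows
\[
A_i(p)=\theta_ix^\top+k(\mu_ix_i-\theta_i\mu^\top x)\,\mu^\top\Sigma^{-1}.
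\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:red}.\end{proof}

\subsection{Total welfare}

Premiums cancel in the sum of all gains. With $A=A(p)$, this sum is $G(p)=G_0+W(p)$, where
\[
G_0=\frac12\sum_i\gamma_i\sigma_i^2-\frac12\|\one\|_M^2,\qquad
W(p)=\ip{\one}{p}_M-\frac12\|p\|_M^2-\frac{\gamma_R}2\|p\|_\Sigma^2 .
\]
We call $G_0$ the \emph{pooling gain} and $W(p)$ the \emph{reinsurance gain}. The identity matrix satisfies \eqref{eq:con} for $p=0$, so $G_0\ge0$.

\section{Pareto Design}\label{sec:pareto}

Let $p_*$ be the unique maximizer of $G$ on $[0,1]^n$, and put $G_*=G(p_*)$ and $W_*=W(p_*)$. No contract with cessions in $[0,1]$ has a total gain above $G_*$.

An IR contract is \emph{JP-optimal} if no contract, with loadings of either sign, raises one agent's gain without lowering another's. Under the hypothesis of Theorem~3.4 of \citet{BNNN}, every JP-optimal contract has total gain $G_*$. With transfers, $G_*$ can always be divided in a stable way, as we now record.

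Let $I$ be $[0,1]$ or $\R$. The worth of a coalition is the largest total gain from sharing its own losses under \eqref{eq:con}. Its cessions lie in $I$ if it includes the reinsurer and are zero otherwise. The core consists of the divisions of the grand coalition's worth that give every coalition at least its worth.

\begin{proposition}\label{prop:tr}
Let $r\in\R^n$, let $p$ minimize $\frac12\|\one-p\|_M^2+r^\top p$ over $I^n$, and let $A=A(p)$. Charge Member $i$ the transfer
\begin{equation}\label{eq:tau}
\tau_i=T^{-1}\big(x_i(Qx)_i-\theta_i\|x\|_Q^2\big).
\end{equation}
The transfers sum to zero, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item A group $S$ of members that shares its own losses and buys cessions in $I$ at the prices $r$ gains at most $\sum_{i\in S}(\omega_i-\tau_i)$ in total. In particular, $\omega_i-\tau_i\ge0$ for all $i$.
\item If $p$ maximizes $G$ over $I^n$, then it is the above minimizer for $r=\gamma_R\Sigma p$, and for this $r$ the vector $(\omega_1-\tau_1,\dots,\omega_n-\tau_n,\omega_R)$ lies in the core.
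\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:tr}.\end{proof}

For $I=\R$, part (ii) exhibits a point of the core whose non-emptiness is Theorem~3.5 of \citet{BNNN}.

\section{Bowley Design}\label{sec:bowley}

\subsection{Problem formulation}

The reinsurer announces $\eta$. The plan manager then maximizes $\sum_i\omega_i$ subject to \eqref{eq:con} and $p\in[0,1]^n$. By Lemma~\ref{lem:red}, the manager's unique response is $A(p(\eta))$ together with
\begin{equation}\label{eq:fol}
p(\eta)=\operatorname*{arg\,min}_{p\in[0,1]^n}\Big\{\frac12\|\one-p\|_M^2+\sum_i\mu_i\eta_ip_i\Big\}.
\end{equation}

\begin{definition}\label{def:B}
A \emph{Bowley contract} is a triple $(A(p(\eta)),p(\eta),\eta)$ in which $\eta$ maximizes the resulting gain $\omega_R$ over $[0,\infty)^n$.
\end{definition}

Unlike \citet{BNNN}, we do not include IR in the definition. Our welfare bounds hold whether or not the contract is IR.

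\subsection{Bowley optimum}

The pool's marginal willingness to pay is $q(p)=M(\one-p)$. Define
\begin{gather*}
\Pi(p)=q(p)^\top p-\frac{\gamma_R}2\|p\|_\Sigma^2=W(p)-\frac12\|p\|_M^2,\\
\F=\{p\in[0,1]^n:\ p_iq_i(p)\ge0\text{ for all }i\}.
\end{gather*}

\begin{theorem}\label{thm:exist}
A Bowley contract exists for all parameters. The cessions of Bowley contracts are exactly the maximizers of $\Pi$ over $\F$, and $\omega_R=\Pi(p)>0$. After the transfers \eqref{eq:tau}, every Bowley contract is IR, and no group of members gains by forming its own pool at the same loadings.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exist}.\end{proof}

The transfers sum to zero for every $x$, so they change neither player's objective.

The closed form of \citet{BNNN} is the unconstrained maximizer $(2M+\gamma_R\Sigma)^{-1}M\one$ of $\Pi$, priced at $r=q(p)$. Under the hypotheses of their Theorem~4.8, it lies in $(0,1)^n$ and has positive loadings. It is then the unique Bowley contract in the sense of Definition~\ref{def:B}. In general $\F$ is not convex (Example~\ref{ex:hedge}), and our bounds use no formula for the maximizer.

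\subsection{Comparison of Bowley and Pareto optima}

The next lemma says that two parts of the portfolio can hedge each other strongly only if the pooling gain is large.

\begin{lemma}\label{lem:hedge}
\begin{enumerate}[label=(\alph*)]
\item If $\theta^\top y=0$, then $\|y\|_Q^2\le2TG_0\sum_i\theta_iy_i^2$.
\item If $y,y'\ge0$, then $-\ip y{y'}_Q\le\frac12TG_0\;\theta^\top(y+y')\;\|y+y'\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:hedge}.\end{proof}

For a Bowley contract with cessions $p$, consider the condition
\begin{equation}\label{eq:H}
\gamma_R\,\sigma_{ij}\ge0\quad\text{for all $j$ and all $i$ with }q_i(p)\le0. \tag{H}
\end{equation}
It holds if all covariances are nonnegative, and it holds if $\gamma_R=0$. It also holds if $p_i>0$ and $\eta_i>0$ for all $i$, because then $q_i(p)\ge\mu_i\eta_i>0$ by the first-order conditions of \eqref{eq:fol}. In particular, it holds under the hypotheses of Theorem~4.8 of \citet{BNNN}.

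\begin{theorem}[Main theorem]\label{thm:main}
Let $p$ be the cession vector of any Bowley contract.
\begin{enumerate}[label=(\roman*)]
\item For all parameters, $G(p)\ge\frac12G_*$.
\item If \eqref{eq:H} holds or $g\le1/13$, then $G(p)\ge\frac34G_*$.
\item If \eqref{eq:H} holds, then $G(p)<G_*$ and the contract is not JP-optimal.
\item For every $n\ge2$ and $\gamma_R\ge0$, the infimum of $G(p)/G_*$ over pools of $n$ members with independent losses equals $3/4$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main} for (i)--(iii). Part (iv) follows from (ii) and Example~\ref{ex:sharp}.\end{proof}

In some cases the pooling gain is not needed, and the bound holds for the reinsurance gain alone.

\begin{proposition}\label{prop:W}
We have $W(p)\ge\frac34W_*$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item The reinsurer optimizes over all $\eta\in\R^n$ instead of $\eta\ge0$.
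\item The contract is a Bowley contract with $p_i>0$ and $\eta_i>0$ for all $i$.
\item The contract is a Bowley contract, \eqref{eq:H} holds, and $g\ge(\sqrt5-1)/2$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:W}.\end{proof}

\subsection{The single-loading restriction}

Now require $\eta=\alpha\one$ with $\alpha\ge0$. The response $p(\alpha\one)$ is continuous in $\alpha$ and vanishes once $\alpha\mu\ge M\one$. Hence an optimal $\alpha$ exists, and it gives $\omega_R\ge0$. Let $p^s$ be the response to any optimal $\alpha$.

\begin{theorem}\label{thm:single}
\begin{enumerate}[label=(\roman*)]
\item For $\gamma_R=0$, the infimum of $G(p^s)/G_*$ over pools of $n$ members lies in $\big[\frac1{3n},\frac3{4n}\big]$.
\item The infimum of $G(p^s)/G_*$ over all $\gamma_R>0$ and all pools of two members with independent losses is $0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:single} for the lower bound in (i). The upper bounds are Examples~\ref{ex:scales} and~\ref{ex:zero}.\end{proof}

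\section{Illustration and Welfare Analysis}\label{sec:ex}

All limits below are taken as $\varepsilon\downarrow0$. Multiplying $\mu$ by a positive constant only rescales the loadings, so every example can be realized with nonnegative losses.

\subsection{Member-specific loadings}

\begin{example}[Sharpness of $3/4$]\label{ex:sharp}
Fix $n$ and $\gamma_R$. Take independent losses with variance $\varepsilon^2$. Let $(\mu_1,\gamma_1)=(\varepsilon,\varepsilon^{-2})$ and $(\mu_i,\gamma_i)=(\varepsilon^2,1)$ for $i\ge2$. Then $k\to1$, $\Sigma\to0$, $M\to e_1e_1^\top$ and $G_0\to0$. Uniformly on $[0,1]^n$,
\[
\Pi(p)\to p_1(1-p_1),\qquad G(p)\to p_1-p_1^2/2 .
\]
Since $e_1/2\in\F$ for small $\varepsilon$, Bowley contracts have $p_1\to1/2$. Thus $G(p)\to3/8$, while $G_*\to1/2$.
\end{example}

\begin{example}[The pooling gain is needed]\label{ex:hedge}
Let $n=2$, $\mu=(\varepsilon,\varepsilon)$, $\xi=(-1,3)$ and $\Sigma=\xi\xi^\top+\mu\mu^\top$. Let $\gamma=(\varepsilon^{-2},(1-\varepsilon^2)^{-1})$ and $\gamma_R=1/\varepsilon$. Then $k=T=1$ and
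\[
M=\xi\xi^\top+\diag\Big(1,\frac{\varepsilon^2}{1-\varepsilon^2}\Big),\qquad q_1(p)=\xi^\top p-1-p_1 .
\]
So $\F$ contains $0$ and $\one$ but not $\one/2$. Any $p\in\F$ with $p_1>0$ has $\xi^\top p>1$, whereas $\Pi(p)>0$ forces $(\xi^\top p)^2=O(\varepsilon)$. Hence Bowley contracts have $p_1=0$ for small $\varepsilon$, and $p_2\to0$. It follows that $W(p)\to0$, although $W_*\ge W(1,1/3)\to1/2$.
\end{example}

\begin{example}[Transfers are needed]
Let $\mu=(1,1)$, $\Sigma=\diag(1,16)$, $\gamma=(2,2)$ and $\gamma_R=0$. Then $M\one=\Sigma\one>0$, so the Bowley contract has $p=\one/2$, and every entry of $A(p)$ is $1/4$. Member 1 pays a positive loading while her variance rises from $1$ to $17/16$. Without transfers, the contract is not IR.
\end{example}

\subsection{A single loading}

\begin{example}[Risk-neutral reinsurer]\label{ex:scales}
Let $\gamma_R=0$, $\delta\in(0,1)$ and $K>1+4/\delta$. Put $m_1=1+\delta$ and $m_i=1$ for $i\ge2$. Take $\mu_i=K^i$, $\gamma_i=m_i/\mu_i^2$ and $\Sigma=\mu\mu^\top+\varepsilon I_n$. Then $M\to\diag(m_i)$ and $G_0\to0$. In the limit the response is $p_i=(1-\alpha K^i/m_i)_+$.

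If $0<\alpha K^2<1$, let $j\ge2$ be the largest index with $\alpha K^j<1$. The profit is then at most
\[
\frac14+\sum_{i<j}K^{i-j}\le\frac14+\frac1{K-1}<\frac{m_1}4 .
\]
If $\alpha K^2\ge1$, only Member 1 can buy, and the profit reaches its maximum $m_1/4$ only at $\alpha K=m_1/2$. So the optimal response is $e_1/2$.

Since $\alpha$ can be confined to a fixed compact interval, the maximum theorem gives $p^s\to e_1/2$. Thus $G(p^s)/G_*\to3(1+\delta)/(4(n+\delta))$, which tends to $3/(4n)$ as $\delta\downarrow0$.
\end{example}

\begin{example}[Risk-averse reinsurer]\label{ex:zero}
Take independent losses with $\Sigma=\diag(1,\varepsilon^2)$ and $\mu=(\varepsilon^2,\varepsilon)$. Let $\gamma=((1-\varepsilon^2)^{-1},\varepsilon^{-2})$ and $\gamma_R=1/\varepsilon$. Then $M\to I_2$, $G_0\to0$ and $G_*\ge G(e_2)\to1/2$.

Let $p=p^s$. The revenue $r^\top p\le q(p)^\top p$ is bounded and $\omega_R\ge0$, so $p_1\to0$. The first-order conditions of \eqref{eq:fol} then give $\alpha\varepsilon^2\ge q_1(p)\to1$. Hence the price $\alpha\varepsilon$ of the second cover tends to infinity, and $p_2=0$ for small $\varepsilon$. Therefore $G(p^s)\to0$. With member-specific loadings, the same pools keep at least $\frac34G_*$.
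\end{example}

\section{Conclusion}\label{sec:conc}

In the mean-variance P2P model with member-specific nonnegative loadings, a price-setting reinsurer destroys at most half of the attainable welfare gain. Under \eqref{eq:H}, and in particular for nonnegative covariances, she destroys at most a quarter, and this bound is sharp. A single loading admits no constant guarantee. Two questions remain open: whether $3/4$ persists when \eqref{eq:H} fails and $g>1/13$, and what the exact constant is in Theorem~\ref{thm:single}(i).

\appendix

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

The Cauchy--Schwarz inequality gives $k(\mu^\top y)^2\le\|y\|_\Sigma^2$ and $(\mu^\top y)^2\le T\sum_i\gamma_i\mu_i^2y_i^2$. The matrix inequalities follow. Under \eqref{eq:con}, using $\Sigma=Q+k\mu\mu^\top$ and $\gamma_i\theta_i=1/T$,
\[
\sum_i\gamma_iA_i\Sigma A_i^\top=\|x\|_M^2+\sum_i\gamma_i\|A_i^\top-\theta_ix\|_Q^2 .
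\]
The matrix $A(p)$ satisfies \eqref{eq:con}, and it makes the last sum vanish because $Q\Sigma^{-1}\mu=0$. Strict convexity gives uniqueness.\qed

\section{Proof of Proposition~\ref{prop:tr}}\label{app:tr}

The transfers sum to zero because $\sum_i\theta_i=1$. Let $\phi=Qx/T$ and
\[
\chi_i(s)=\phi_is+\tfrac k2\gamma_i\mu_i^2s^2+r_i(1-s)-\tfrac12\theta_i\,x^\top\phi .
\]
Since $\chi_i'(x_i)=(Mx)_i-r_i$, the first-order conditions for $p$ say that $x_i$ minimizes $\chi_i$ over $I$. Also $\gamma_iA_iQA_i^\top=\theta_ix^\top\phi$, so $\omega_i-\tau_i=\frac12\gamma_i\sigma_i^2-\chi_i(x_i)$.

Consider an arrangement within $S$ with retentions $x_i'$ and rows $A_i'$, padded with zeros. Expanding $\|A_i'^\top-\theta_ix\|_Q^2\ge0$ gives
\[
\tfrac12\gamma_iA_i'\Sigma A_i'^\top\ge A_i'\phi-\tfrac12\theta_ix^\top\phi+\tfrac k2\gamma_i\mu_i^2x_i'^2 .
\]
Conservation of losses gives $\sum_{i\in S}A_i'\phi=\sum_{i\in S}x_i'\phi_i$. Hence
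\[
\sum_{i\in S}\Big(\tfrac12\gamma_iA_i'\Sigma A_i'^\top+r_i(1-x_i')\Big)\ge\sum_{i\in S}\chi_i(x_i')\ge\sum_{i\in S}\chi_i(x_i),
\]
which proves (i).

For (ii), the two optimization problems have the same first-order conditions at $p$. With $r=\gamma_R\Sigma p$, the function $p'\mapsto r^\top p'-\frac{\gamma_R}2\|p'\|_\Sigma^2$ has maximum $\omega_R$ over $\R^n$. Adding this bound to (i) handles coalitions with the reinsurer. Part (i) with zero cessions handles the others. Finally, the payoffs sum to $G(p)$.\qed

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

A vector $p\in[0,1]^n$ solves \eqref{eq:fol} if and only if $r_i\le q_i(p)$ whenever $p_i>0$, and $r_i\ge q_i(p)$ whenever $p_i<1$. So every $r\ge0$ leads to some $p\in\F$ with $\omega_R\le\Pi(p)$. Conversely, each $p\in\F$ is the response to $r_i=\max\{q_i(p),0\}$, and then $\omega_R=\Pi(p)$. Since $\F$ is compact and contains $0$, this proves existence and the characterization.

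As $\one^\top M\one>0$, some $i$ has $q_i(0)>0$. For small $\varepsilon>0$ we have $\varepsilon e_i\in\F$ and $\Pi(\varepsilon e_i)>0$, so the maximum is positive. The last assertion is Proposition~\ref{prop:tr}(i).\qed

\section{Proof of Lemma~\ref{lem:hedge}}\label{app:hedge}

Write $\Av f=\sum_i\theta_if_i$ for the weighted average over members. Products inside $\Av$ are taken member by member, and $|\cdot|$ is the Euclidean norm. Let $w_i=Q^{1/2}e_i/\theta_i$ and $u=\Av w$. Then $Q^{1/2}y=\Av[yw]$ and
\[
2TG_0=\sum_i\frac{Q_{ii}}{\theta_i}-\|\one\|_Q^2=\Av|w-u|^2 .
\]
If $\Av y=0$, then $Q^{1/2}y=\Av[y(w-u)]$, and (a) follows from the Cauchy--Schwarz inequality.

For (b), we may assume that $m=\Av y$ and $m'=\Av y'$ are positive. The vector $m'y-my'$ has average zero. By (a) and $y,y'\ge0$,
\begin{align*}
-4mm'\ip y{y'}_Q\le\|m'y-my'\|_Q^2&\le2TG_0\big(m'^2\Av[y^2]+m^2\Av[y'^2]\big)\\
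&\le2TG_0\,mm'(m+m')\|y+y'\|_\infty .
\end{align*}
Dividing by $4mm'$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Multiplying all risk aversions by $T$ multiplies $M$, $G$, $W$ and $\Pi$ by $T$. It leaves $g$, $\F$ and \eqref{eq:H} unchanged. We therefore assume from now on that $T=1$, so that $\gamma_R=g$ and $Q\preceq\Sigma\preceq M$. Note that $M-Q$ is diagonal, and that $M-Q$ and $\Sigma-Q$ have nonnegative entries.

\subsection{Proof of part (ii)}

Write
\[
x=\one-p,\quad q=Mx,\quad c=g\Sigma p,\quad t=q-c=\nabla W(p),\quad P=\|p\|_\Sigma,\quad L=G_*-G(p).
\]
We must show that $L\le G(p)/3$. The vector $b=M^{-1}c$ satisfies $\|b\|_M^2=g\ip pb_\Sigma\le gP\|b\|_M$. Hence
\begin{equation}\label{eq:b}
\|b\|_M\le gP,\qquad |c^\top y|\le gP\|y\|_M\quad\text{for all }y\in\R^n .
\end{equation}

\paragraph{Step 1: optimality conditions.}
Let $N=\{i:p_i=0,\ q_i\le0\}$. The polytope
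\[
\{p'\in[0,1]^n:\ p_i'=0\text{ for }i\in N,\ \ q_i(p')\ge0\text{ for }i\notin N\}
\]
contains $p$ and lies in $\F$, so $p$ maximizes $\Pi$ on it. The constraints are affine, so Karush--Kuhn--Tucker multipliers exist. Let $\lambda\ge0$ collect those of the constraints $q_i(p')\ge0$, with $\lambda_i=0$ on $N$. If $\lambda_i>0$, then $q_i=0$ and $i\notin N$, hence $p_i>0$.

Put $v=p+\lambda$ and $\nu=\nabla\Pi(p)-M\lambda=t-Mv$. For $i\notin N$,
\begin{equation}\label{eq:kkt}
\nu_i\ge0\ \text{ if }p_i>0,\qquad \nu_i\le0\ \text{ if }p_i<1 .
\end{equation}
Thus $\nu^\top p\ge0$ and $\nu^\top\lambda\ge0$. Since $q^\top\lambda=0$, these inequalities read $t^\top p\ge\ip vp_M$ and $-\ip v\lambda_M\ge c^\top\lambda$. Substituting $p=v-\lambda$ gives
\begin{align}
W(p)=t^\top p+\tfrac12\|p\|_M^2+\tfrac g2P^2
&\ge\tfrac32\|v\|_M^2-2\ip v\lambda_M+\tfrac12\|\lambda\|_M^2+\tfrac g2P^2\notag\\
&\ge\tfrac32\|v\|_M^2+2c^\top\lambda+\tfrac12\|\lambda\|_M^2+\tfrac g2P^2 .\label{eq:Wlow}
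\end{align}

\paragraph{Step 2: the excluded members.}
For $p'\in[0,1]^n$, write $p'-p=d+y$, where $d$ vanishes on $N$ and $y$ vanishes outside $N$. Put $Y=\|y\|_M$. We have $0\le y\le x\le\one$ and $\ip xy_M=q^\top y\le0$. By Lemma~\ref{lem:hedge}(b),
\begin{equation}\label{eq:Y}
Y^2\le-\ip{x-y}y_M\le-\ip{x-y}y_Q\le\tfrac12G_0 .
\end{equation}
It therefore suffices to find one $p'$ for which
\begin{equation}\label{eq:goal}
L\le\tfrac13W(p)+\tfrac23Y^2 .
\end{equation}
Define $J(p')=t^\top(p'-p)-\frac12\|p'-p\|_M^2$, so that $L=J(p_*)-\frac g2\|p_*-p\|_\Sigma^2$. By \eqref{eq:kkt}, $t^\top d\le\ip vd_M\le\frac12\|v\|_M^2+\frac12\|d\|_M^2$. Consequently
\begin{equation}\label{eq:J}
J(p')\le\tfrac12\|v\|_M^2+t^\top y-\ip dy_M-\tfrac12Y^2 .
\end{equation}
Under \eqref{eq:H} we have $c^\top\lambda\ge0$ and $c^\top y\ge0$, and \eqref{eq:Wlow} yields
\begin{equation}\label{eq:WH}
\tfrac13W(p)\ge\tfrac12\|v\|_M^2+\tfrac g6P^2 .
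\end{equation}

\paragraph{Step 3: \eqref{eq:H} holds and $g\ge2/5$.}
Take $p'=p_*$. We have $t^\top y\le-g\ip py_\Sigma$. Also $\ip dy_M=\ip dy_Q$, because $d$ and $y$ have disjoint supports. By \eqref{eq:J},
\[
L\le\tfrac12\|v\|_M^2-\ip dy_Q-\tfrac12Y^2-\tfrac g2\|d\|_\Sigma^2-\tfrac g2\|y\|_\Sigma^2-g\ip{p+d}y_\Sigma .
\]
Since $p+d\ge0$, condition \eqref{eq:H} allows us to drop the last term. Using $Q\preceq\Sigma\preceq M$ and $-\ip dy_Q\le\frac g2\|d\|_Q^2+\frac1{2g}\|y\|_Q^2$, we get
\begin{equation}\label{eq:large}
L\le\tfrac12\|v\|_M^2+\tfrac12\big(g^{-1}-1-g\big)\|y\|_Q^2 .
\end{equation}
For $g\ge2/5$, the coefficient of $\|y\|_Q^2$ is at most $11/20<2/3$. Together with \eqref{eq:WH}, this proves \eqref{eq:goal}.

\paragraph{Step 4: small $g$.}
Let $p'$ maximize $J$ on $[0,1]^n$, so that $L\le J(p')$. Put $x'=\one-p'=x-d-y$. Then $\nabla J(p')=M(x'-b)$, and $x'$ is a feasible direction at $p'$. Hence $\ip{x'-b}{x'}_M\le0$, that is, $\|x'-b/2\|_M\le\|b\|_M/2$. Moreover,
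\[
t^\top y-\ip dy_M=Y^2+\ip{x'-b/2}y_M-\tfrac12c^\top y .
\]
So \eqref{eq:b} and \eqref{eq:J} give
\begin{equation}\label{eq:small}
L\le\tfrac12\|v\|_M^2+\tfrac12Y^2+\tfrac g2PY-\tfrac12c^\top y .
\end{equation}

Suppose that \eqref{eq:H} holds and $g\le2/5$. Since $c^\top y\ge0$ and $\frac12PY\le\frac16P^2+\frac38Y^2$, inequalities \eqref{eq:WH} and \eqref{eq:small} give
\[
L\le\tfrac13W(p)+\big(\tfrac12+\tfrac{3g}8\big)Y^2 .
\]
The coefficient of $Y^2$ is at most $13/20<2/3$, so \eqref{eq:goal} holds.

Suppose instead that $g\le1/13$, with no assumption on $\Sigma$. By \eqref{eq:b} and \eqref{eq:small},
\[
L\le\tfrac12\|v\|_M^2+\tfrac12Y^2+gPY\le\tfrac12\|v\|_M^2+\tfrac32g^2P^2+\tfrac23Y^2 .
\]
By \eqref{eq:b}, $2c^\top\lambda+\frac12\|\lambda\|_M^2\ge-2g^2P^2$. So \eqref{eq:Wlow} gives
\[
\tfrac13W(p)\ge\tfrac12\|v\|_M^2+\big(\tfrac g6-\tfrac23g^2\big)P^2 .
\]
Since $\frac32g^2\le\frac g6-\frac23g^2$ for $g\le1/13$, \eqref{eq:goal} holds again.\qed

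\subsection{Proof of part (i)}

By part (ii) we may assume $g>0$. We bound $W_*$ from above and then construct a point of $\F$ with a comparable profit. Use the notation of Appendix~\ref{app:hedge}, and let $a_i=\sqrt k\,\mu_i/\theta_i>0$. For any $p'$, with $z=Q^{1/2}p'$,
\begin{align}
W(p')&=u^\top z-\tfrac{1+g}2|z|^2+\Av[a^2(p'-p'^2/2)]-\tfrac g2(\Av[ap'])^2,\label{eq:Wsplit}\\
\Pi(p')&=u^\top z-\tfrac{2+g}2|z|^2+\Av[a^2p'(1-p')]-\tfrac g2(\Av[ap'])^2 .\label{eq:Psplit}
\end{align}
By the intermediate value theorem, some $s>0$ satisfies $s=g\,\Av(a-s)_+$. Put $f=(a-s)_+$ and $h=\min\{a,s\}$. Then $a=f+h$, $fh=sf$ and $\Av f=s/g$.

\paragraph{Step 1: an upper bound.}
We have $-\frac g2(\Av[ap'])^2\le\frac{s^2}{2g}-s\Av[ap']$. For $p'\ge0$ we also have $ap'(a-s)-\frac12(ap')^2\le\frac12f^2$. By \eqref{eq:Wsplit},
\[
W_*\le\overline W:=\frac{|u|^2}{2(1+g)}+\frac12\Av[f^2]+\frac{s^2}{2g}.
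\]

\paragraph{Step 2: a profitable target.}
Let $\zeta=f/a=f/(f+s)$, whose entries lie in $[0,1]$. Jensen's inequality gives $\Av\zeta\le1/(1+g)$. Since $\zeta^2\le f/(4s)$, we also have $\Av[\zeta^2]\le1/(4g)$. Hence
\begin{equation}\label{eq:var}
\Av[(\zeta-\Av\zeta)^2]\le\tfrac14\min\{1,1/g\}.
\end{equation}
Consider $p^0=\beta\one+(\frac12-\beta)\zeta$. Its average is at most $1/(2+g)$ for $\beta=0$, and at least $1/(2+g)$ for $\beta=1/(2+g)$. Fix $\beta\in[0,1/(2+g)]$ with $\Av p^0=1/(2+g)$. Then $0\le p^0\le\one/2$ and $ap^0=f/2+\beta h$. It follows that
\begin{align*}
\Av[a^2p^0(1-p^0)]&=\tfrac14\Av[f^2]+\frac{s^2}{2g}+\beta(1-\beta)\Av[h^2],\\
\tfrac g2(\Av[ap^0])^2&=\frac g2\Big(\frac s{2g}+\beta\Av h\Big)^2\le\frac{s^2}{4g}+g\beta^2\Av[h^2].
\end{align*}
As $(1+g)\beta\le1$, the last two terms of \eqref{eq:Psplit} at $p^0$ sum to at least $\frac14\Av[f^2]+\frac{s^2}{4g}$. The first two terms equal
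\[
\frac{|u|^2}{2(2+g)}-\frac{2+g}2\Big\|p^0-\frac{\one}{2+g}\Big\|_Q^2 .
\]
By Lemma~\ref{lem:hedge}(a) and \eqref{eq:var}, the subtracted quantity is at most $\frac1{16}(2+g)\min\{1,1/g\}\,G_0\le\frac3{16}G_0$. Since $2+g\le2(1+g)$, we conclude that
\[
\Pi(p^0)\ge\tfrac12\overline W-\tfrac3{16}G_0 .
\]

\paragraph{Step 3: restoring nonnegative loadings.}
Let $\tilde p$ minimize $\|\one-p'\|_M^2$ over $0\le p'\le p^0$, and put $y=p^0-\tilde p\ge0$. Then $q_i(\tilde p)\ge0$ whenever $\tilde p_i>0$, so $\tilde p\in\F$. Also $q_i(\tilde p)\le0$ whenever $y_i>0$. By the concavity of $\Pi$ and Lemma~\ref{lem:hedge}(b),
\begin{align*}
\Pi(p^0)-\Pi(\tilde p)&\le q(\tilde p)^\top y-\ip{\tilde p}y_M-g\ip{\tilde p}y_\Sigma\\
&\le-(1+g)\ip{\tilde p}y_Q\le(1+g)\cdot\frac{G_0}2\cdot\frac1{2+g}\cdot\frac12\le\frac{G_0}4 .
\end{align*}
Since $p$ maximizes $\Pi$ over $\F$ and $W\ge\Pi$,
\[
G(p)\ge G_0+\Pi(\tilde p)\ge\tfrac9{16}G_0+\tfrac12W_*\ge\tfrac12G_* .
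\]
This proves part (i).\qed

\subsection{Proof of part (iii)}

We use the notation from the proof of part (ii). Suppose that $p=p_*$. If $g=0$, then $p=\one$ and $\Pi(p)=0$, contrary to Theorem~\ref{thm:exist}. So let $g>0$. Optimality for $W$ gives $t_i\ge0$ if $p_i>0$, and $t_i\le0$ if $p_i<1$.

If $\lambda_i>0$, then $p_i>0$ and $q_i=0$, and \eqref{eq:H} gives $t_i=-c_i\le-g\sigma_i^2p_i<0$. This is impossible, so $\lambda=0$ and $v=p$. As $\Pi(p)>0$, we have $p\ne0$ and thus $t^\top p\ge\|p\|_M^2>0$. This means $\ip xp_M>gP^2$.

On the other hand, $t^\top x\le0$ gives $\|x\|_\Sigma^2\le\|x\|_M^2\le g\ip px_\Sigma$, so $\|x\|_\Sigma\le gP$. Therefore
\begin{equation}\label{eq:contra}
\ip xp_\Sigma\le gP^2<\ip xp_M .
\end{equation}
Now take any $i$ with $x_i>0$. If $p_i=0$, then $(Mp)_i=(Qp)_i\le(\Sigma p)_i$. If $0<p_i<1$, then $t_i=\nu_i=0$, so $(Mp)_i=0\le q_i/g=(\Sigma p)_i$. Summing with weights $x_i$ contradicts \eqref{eq:contra}. Hence $G(p)<G_*$.

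By continuity, some $p'\in(0,1]^n$ has $G(p')>G(p)$. Use $A(p')$ and choose real loadings that leave each member's gain unchanged. The reinsurer then gains strictly, so the Bowley contract is not JP-optimal.\qed

\section{Proof of Proposition~\ref{prop:W}}\label{app:W}

In case (a), the argument of Appendix~\ref{app:exist} with $r=q(p)$ shows that $p$ maximizes $\Pi$ on $[0,1]^n$. In case (b), every $q_i(p)$ is positive. In both cases \eqref{eq:kkt} holds with $N=\emptyset$ and $\lambda=0$. Then \eqref{eq:Wlow} and \eqref{eq:J} give $L\le\frac12\|p\|_M^2\le\frac13W(p)$.

In case (c), $g^{-1}-1-g\le0$, so \eqref{eq:WH} and \eqref{eq:large} give $L\le\frac13W(p)$. In all three cases, $W_*=W(p)+L\le\frac43W(p)$.\qed

\section{Proof of the lower bound in Theorem~\ref{thm:single}}\label{app:single}

Let $\gamma_R=0$ and $T=1$. Then $G_*=G(\one)=\frac12\Av[|w|^2+a^2]$. Let $R$ be the optimal single-loading profit. It is positive, because $p(\alpha\one)\to\one$ as $\alpha\downarrow0$. The manager could choose $p=0$, so $G(p^s)\ge G_0+R$.

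The optimal value of \eqref{eq:fol} is $0$ at $\alpha=0$, and it equals $\frac12\|\one\|_M^2=G_*-G_0$ for large $\alpha$. By the envelope theorem,
\[
G_*-G_0=\sum_i\int_0^\infty\mu_i\,p_i(\alpha\one)\,d\alpha .
\]
By the definition of $R$, we have $p_i(\alpha\one)\le\min\{1,R/(\alpha\mu_i)\}$. Moreover, $p_i(\alpha\one)=0$ once $\alpha\mu_i$ exceeds $\bar q_i=\sum_j|M_{ij}|$, and
\[
\sum_i\bar q_i\le(\Av|w|)^2+\Av[a^2]\le2G_* .
\]
The $i$-th integral is therefore at most
\[
\int_0^{\bar q_i}\min\{1,R/s\}\,ds\le\frac{\bar q_i}4+\int_0^\infty\Big(\min\{1,R/s\}-\frac14\Big)_+ds=\frac{\bar q_i}4+R\ln4 .
\]
Summing gives $G_*-G_0\le\frac12G_*+nR\ln4$. Since $2\ln4<3$, we obtain $G_*\le2G_0+3nR\le3n\,G(p^s)$.\qed

\end{document}
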